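# Identity and Closeness Testing of Structured Distributions Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users are needed to test two distributions for equality under $\varepsilon$-local differential privacy (LDP), when a discrepancy of $\alpha$ is visible on $k$ intervals. This is testing in the $\mathcal A_k$ distance, and $k=1$ is the Kolmogorov–Smirnov problem. On an ordered domain of size $D$, let $L=\log(2D/k)$. Non-interactive closeness testing with public coins takes $\Theta(kL^2/(\varepsilon^2\alpha^2))$ users. With interaction it takes $\min\{kL^2,\,k^{5/3}L^{2/3}\}/(\varepsilon^2\alpha^2)$ users, up to a factor polylogarithmic in $L/\alpha$. A private two-sample Kolmogorov–Smirnov test therefore costs about $\log^{2/3}D$ users, fewer than estimating a single quantile. Both results extend to every fixed dimension. We also determine the complexity of univariate identity testing up to constants. The interactive lower bounds allow any number of queries to each user.

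## 1 Introduction

Deciding whether two samples come from the same distribution is among the oldest tasks in statistics. In *identity testing* one distribution is known, and in *closeness testing* both are unknown. On a large domain these tasks are expensive unless the distributions have structure. Diakonikolas, Kane and Nikishkin [DKN15a, DKN15b] showed that one metric captures many kinds of univariate structure. Their testers work in the $\mathcal A_k$ distance, the largest total discrepancy on $k$ disjoint intervals. For suitable $k$, it equals the $L_1$ distance on histograms, piecewise polynomials and Gaussian mixtures.

The observations being compared are often personal, such as incomes in two regions or outcomes in two arms of a trial. *Local differential privacy* [War65, KLN+11] protects them by having each user randomize their messages before the server sees them.

Under LDP, identity testing of unstructured distributions is well understood [ACFT19, ACT20, AJM20], and structured distributions can be learned [AAS26]. For testing in the $\mathcal A_k$ distance, these results leave a wide gap. Estimating all prefix probabilities gives a tester with $O(k^2\log^3D/(\varepsilon^2\alpha^2))$ users. The lower bound inherited from unstructured testing is $\Omega(k/(\varepsilon^2\alpha^2))$, which does not depend on $D$. We ask:

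> How many users does a locally private $\mathcal A_k$ tester need? Must this number grow with the domain, and can interaction reduce it?

**Summary of our contribution.** We answer all three questions. The number of users can be made linear in $k$. Identity testing is possible on the whole real line and gains nothing from interaction. Closeness testing must pay for the domain size, and for fixed $k$ interaction lowers the price from $\log^2D$ to about $\log^{2/3}D$.

**Paper organization.** Section 2 defines the problems, Section 3 states the results, and Section 4 reviews earlier work. Section 5 collects two tools. Sections 6 and 7 give the testers, Section 8 applies them to Gaussian mixtures, and Section 9 gives the lower bounds. All proofs are in the appendix.

## 2 Locally private testing of distributions

Write $[D]=\{0,\dots,D-1\}$. A *box* in $[D]^d$ is a product of intervals. The dimension $d$ is fixed, and implicit constants may depend on it. Throughout, $\varepsilon,\alpha\in(0,1]$ and $\log$ is to base two.

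**Definition 2.1 ($\mathcal A_k$ norm).** For a signed measure $\Delta$ on $[D]^d$ or $\mathbb R$, let $\|\Delta\|_{\mathcal A_k}$ be the supremum of $\sum_i|\Delta(B_i)|$ over families of at most $k$ disjoint boxes.

For $d=k=1$, the resulting distance lies between the Kolmogorov distance and twice that distance.

**Definition 2.2 (LDP protocols).** The server draws public coins and then queries users one at a time, choosing each query from the transcript so far. A user answers using their own data point and private randomness, and may be queried repeatedly. The protocol is *$\varepsilon$-LDP* if changing one data point changes the probability of each transcript, public coins included, by a factor of at most $e^\varepsilon$. It is *non-interactive* if each user sends one message, through a randomizer determined by the public coins.

We take transcripts to be discrete. For general message spaces, probabilities are replaced by densities.

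**Definition 2.3 (Testers).** In closeness testing, $n$ users hold samples from $p$ and $n$ hold samples from $q$. The samples are independent and group membership is public. In identity testing, $q$ is known and only the first group is present. With probability at least $2/3$, a tester must accept if $p=q$ and reject if $\|p-q\|_{\mathcal A_k}\ge\alpha$.

## 3 Main results and contributions

In this section $L=\log(2D/k)$, $D\ge48k$, and $\alpha$ is at most a small constant. The notation $\widetilde\Theta$ hides a factor polylogarithmic in $L/\alpha$, which occurs only in the upper bound.

**Theorem 3.1 (Closeness; informal version of Theorems 6.1, 7.4 and 9.1).** *The optimal number of users for $\varepsilon$-LDP closeness testing on $[D]$ is*
$$\Theta\!\left(\frac{kL^2}{\varepsilon^2\alpha^2}\right)\ \text{without interaction},\qquad \widetilde\Theta\!\left(\frac{\min\{kL^2,\ k^{5/3}L^{2/3}\}}{\varepsilon^2\alpha^2}\right)\ \text{with interaction}.$$

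To see where the exponent $2/3$ comes from, take $k,\varepsilon,\alpha$ constant. A threshold that separates $p$ from $q$ takes $L$ bits to describe. We show that about $b$ well-chosen bits of information expose a $b/L$ fraction of the discrepancy. Collecting them takes about $b$ users, and detecting the weakened discrepancy takes $(L/b)^2$. The sum is smallest near $b=L^{2/3}$. Our lower bound shows that no protocol gets more from $b$ bits.

**Theorem 3.2 (Identity; informal version of Theorems 6.2 and 9.1).** *For the worst reference distribution on $[D]$, identity testing takes*
$$\Theta\!\left(\frac{k\min\{L,\log(2/\alpha)\}^2}{\varepsilon^2\alpha^2}\right)$$
*users, with or without interaction.*

**Theorem 3.3 (Fixed dimension; informal version of Theorems 6.1, 7.4 and 9.1).** *If also $D\ge k^2$, closeness testing on $[D]^d$ takes*
$$\Theta\!\left(\frac{kL^{2d}}{\varepsilon^2\alpha^2}\right)\ \text{users without interaction},\qquad \widetilde\Theta\!\left(\frac{k\min\{L^{2d},\ (kL)^{2d/(2d+1)}\}}{\varepsilon^2\alpha^2}\right)\ \text{with it}.$$

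We note two consequences.

- **Kolmogorov–Smirnov tests.** For constant $\varepsilon$ and $\alpha$, the two-sample problem takes $(\log D)^{2/3+o(1)}$ users. In particular, no finite number suffices on $\mathbb R$. By comparison, sequentially interactive median estimation takes $\Theta(\log D)$ users [ABG+25], while centrally private tests do not depend on $D$ [AW22].
- **Gaussian mixtures.** Identity testing of mixtures of $m$ Gaussians in total variation takes $O(m\log^2(2/\alpha)/(\varepsilon^2\alpha^2))$ users, with no bounds on the parameters. Non-interactive learning requires such bounds, and its cost is quadratic in $m$ when the parameter range is large [AAS26].

Our bounds count users, and we make no claim about running time. The polylogarithmic gap in the interactive bounds arises only when $k<L^{2d}$, and we do not close it.

## 4 Related work

Without privacy, identity testing in the $\mathcal A_k$ distance takes $\Theta(\sqrt k/\alpha^2)$ samples [DKN15a]. Closeness testing on $\mathbb R$ takes $\Theta(k^{4/5}/\alpha^{6/5}+\sqrt k/\alpha^2)$ samples [DKN15b], and [DKL24] treats boxes in higher dimension. These closeness testers avoid any dependence on $D$ by sorting the pooled sample, which a server in the local model cannot do. Our non-interactive tester follows [DKN15a] in running $\ell_2$ tests at several scales.

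Under LDP, unstructured identity testing takes $\Theta(D/(\varepsilon^2\alpha^2))$ users with public coins [ACFT19, ACT20], and sequential interaction does not improve this [AJM20]. With neither resource the dependence becomes $D^{3/2}$ [ACT20], so public coins are necessary for our non-interactive bounds. We take the use of public random signs from [ACFT19]. LDP tests for smooth densities appear in [LLL22, MKK24]. Their guarantees depend on smoothness assumptions that we do not make.

The closest estimation results concern prefix queries. The hierarchical mechanism of [CKS19] answers all of them with $O(\log^3D/(\varepsilon^2\alpha^2))$ users, and [AAS26] builds structured density learners on it. Running it at accuracy $\Theta(\alpha/k)$ gives the tester mentioned in the introduction. Squared logarithms also occur in lower bounds for non-interactive threshold queries [ENU20] and for integrated CDF error [LCH26]. Such estimation bounds do not imply testing bounds, as the comparison with [ABG+25] shows.

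Several of our tools are classical. Binary search over prefix lengths comes from predecessor search [Wil83], and comparison by hashed prefixes from the greater-than protocol [Nis93]. The Hilbert kernel is the standard witness for the logarithmic norm of triangular truncation [KP70]. The product form of transcript probabilities underlies the fully interactive lower bounds of [DR19, JMNR19]. To our knowledge, the trade-off in Section 7 and its converse in Section 9 are new.

## 5 Preliminaries

We write $\Delta=p-q$ and $\Delta(f)=\mathbb E_pf-\mathbb E_qf$. Failure probabilities $\beta$ are at most $1/3$. Our testers access the data only through the next lemma, with fresh users for every call. Each user thus sends one randomized-response bit, and all our testers are $\varepsilon$-LDP.

**Lemma 5.1 (Means and frequencies [War65, BS15]).** *Each of the following can be done non-interactively, with error at most $\tau\le1$ and failure probability at most $\beta$.*

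1. *Estimate $\Delta(f)$, for a public $\pm1$-valued $f$, using $O(\log(1/\beta)/(\varepsilon^2\tau^2))$ users.*
2. *Estimate the probability under $(p+q)/2$ of every value of a public map into a finite set $\mathcal Y$, using $O(\log(|\mathcal Y|/\beta)/(\varepsilon^2\tau^2))$ users.*

The second tool is a form of Levin's work-investment strategy (see [Gol14]).

**Lemma 5.2 (Testing with a random query).** *Let $f$ be a random $\pm1$-valued function with a known law, and let $\gamma\in(0,1]$. A non-interactive protocol with $O(\log(1/\beta)/(\varepsilon^2\gamma^2))$ users distinguishes $p=q$ from $\mathbb E_f|\Delta(f)|\ge\gamma$, with error probability at most $\beta$.*

## 6 Non-interactive LDP testers

**Theorem 6.1 (Non-interactive closeness tester).** *For all $k$ and $D$, there is a non-interactive $\varepsilon$-LDP closeness tester on $[D]^d$ with error probability $\beta$ that uses*
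$$O\!\left(\frac{k\log^{2d}(2D)\,\log(1/\beta)}{\varepsilon^2\alpha^2}\right)$$
*users. If $d=1$ and $k\le D$, then $\log(2D)$ can be replaced by $\log(2D/k)$.*

The tester applies Lemma 5.2 to a query that picks a random dyadic grid and gives each of its cells a random sign. When $q$ is known, users can first replace their values by rounded quantiles of $q$, which shrinks the domain to $O(k/\alpha)$ points.

**Theorem 6.2 (Identity tester).** *For every distribution $q$ on $\mathbb R$, there is a non-interactive $\varepsilon$-LDP identity tester with $O(k\log^2(2/\alpha)/(\varepsilon^2\alpha^2))$ users. On $[D]$ with $k\le D$, the factor $\log(2/\alpha)$ can be replaced by $\min\{\log(2/\alpha),\log(2D/k)\}$.*

## 7 An interactive LDP closeness tester

When $q$ is unknown, learning its quantiles is too expensive. We instead find groups of users who share a prefix, and refer to each group by a short hash. The server sorts these prefixes without learning them in full.

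### 7.1 Locating and sorting heavy prefixes

Pad each axis to $2^w$ points, where $w\ge1$, $w+1=2^s$ and $w=O(\log(2D))$. Fix one coordinate, and let $\mu$ be the marginal of $(p+q)/2$ on it.

Points are $w$-bit strings, and $x_{\le\ell}$ is the prefix of $x$ of length $\ell$. A *node* is a string $v$ of length $|v|\le w$, identified with the interval of points extending it. The *root* is the empty string. We order nodes lexicographically, with a prefix preceding its extensions. The leftmost point $\min v$ is nondecreasing in this order.

Let $R$ be a large integer. A *hash function* is a fresh, public, uniformly random map from nodes to $[R]$. All frequency estimates in this section use failure probability $1/R$.

**Algorithm 1: $\mathsf{Locate}(\tau)$.** Draw a hash function $H$. Every point $x$ starts in state $(a,c)=(0,w+1)$. Repeat the following step $s$ times.

1. With $\ell=(a+c)/2$, the point $x$ *submits* the label $(\ell,H(x_{\le\ell}))$.
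2. Estimate the $\mu$-mass of each label of this step to within $\tau/2$. Publish the labels with estimate at least $\tau$. These are *heavy*, and the others are *light*.
3. If the label of $x$ is heavy, set $a\gets\ell$. Otherwise set $c\gets\ell$.

A fresh user computes their state by replaying the published lists. The search ends with $c=a+1$, and we write $a(x)$ for the final value of $a$. In step $i$, the depth $\ell$ is an odd multiple of $2^{s-i}$, so each label belongs to only one step.

Let $W_\lambda$ be the set of points that submit $\lambda$. The *owner* of a heavy label $\lambda=(\ell,y)$ is a node $v_\lambda$ of length $\ell$ that maximizes $\mu(W_\lambda\cap v_\lambda)$. A point is *stray* if it submits a heavy label whose owner does not contain it. For a point that is not stray, $x_{\le a(x)}$ is the owner of its last heavy label, or the root if it has none.

**Lemma 7.1 (Guarantee of $\mathsf{Locate}$).** *Let $0<\zeta\le\tau/8$. Algorithm 1 uses $O(s\log(wR)/(\varepsilon^2\tau^2))$ users. With probability at least $1-s/R-2w/(R\tau\zeta)$ it succeeds, meaning that:*

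1. *every heavy label has $\mu(W_\lambda)\ge\tau/2$, so each step has at most $2/\tau$ heavy labels;*
2. *the stray points have mass at most $\zeta$;*
3. *every node $P$ satisfies $\mu\{x\in P:\ a(x)<|P|\}\le2\tau$.*

Almost all users in $W_\lambda$ know $v_\lambda$, so the server can ask them about it. An *item* consists of a heavy label $\lambda$ and a public map from nodes to nodes. Its *value* is the image of $v_\lambda$ under that map.

**Lemma 7.2 (Sorting items).** *Suppose that $\mathsf{Locate}(\tau_1)$ and $\mathsf{Locate}(\tau_2)$ have succeeded. Take $M$ items, with at most $b_i$ for each heavy label of run $i$. The server can learn:*

- *the length of each value, and its hash under a new hash function $H'$;*
- *the order of the values;*
- *the length of the longest common prefix of every two values.*

*This takes $(b_1/\tau_1^2+b_2/\tau_2^2)\,\varepsilon^{-2}\operatorname{polylog}(wMR)$ users, and fails with probability at most $M\operatorname{polylog}(wMR)/R$.*

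### 7.2 Testing on a random subset of the tree

For a sufficiently large constant $C=C(d)$, set
$$g=\big\lceil(kw)^{1/(2d+1)}\big\rceil,\qquad \tau_1=\frac{\alpha}{48dk},\qquad \tau_2=\frac{\alpha}{4(8g)^d},$$
$$\zeta=\frac{\min\{\tau_1,\tau_2\}}{8d},\qquad R=\lceil w/\zeta\rceil^{C},\qquad b=\lceil12w/g+\log R\rceil.$$
We call the run with $\tau_1$ *coarse* and the run with $\tau_2$ *fine*.

Let $V$ be the set of nodes of length less than $w$ that are prefixes of a coarse owner, possibly the owner itself. A *piece* is a node outside $V$ whose parent is in $V$. The *candidates* of a coarse owner are the children of its prefixes of length less than $w$. Each owner has at most $2w$ candidates, and every piece is a candidate of some owner.

**Algorithm 2: one trial.** Carry out steps 1–4 independently for each coordinate.

1. Run $\mathsf{Locate}(\tau_1)$ and $\mathsf{Locate}(\tau_2)$. If a step of run $i$ has more than $2/\tau_i$ heavy labels, end the trial and accept.
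2. Toss a public fair coin. On heads, mark no node. On tails, mark each node independently with probability $1/g$. Let $S$ be the set of marked pieces.
3. Form items for the root, for every owner in either run, and for the first $b$ marked candidates of each coarse owner. Missing candidates are replaced by the root. Apply Lemma 7.2 and rank the distinct values in increasing order. A marked candidate is a piece exactly when it has length $w$ or is not a prefix of a coarse owner, which the server can now decide. Publish $(|P|,H'(P))$ for each piece $P$ found.
4. Define $\pi(x)$ as follows. If a prefix of $x$ matches a published length and hash, take the rank of the first such piece. Otherwise take the rank of the owner of the last heavy fine label of $x$, or of the root if there is none.
5. Fresh users apply the $d$ maps $\pi$ coordinatewise. Run the tester of Theorem 6.1 on the results, with distance parameter $\tau_2/2$.

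Identifying all the pieces would preserve a constant fraction of the discrepancy, but would take about $w$ hashes per owner. The algorithm identifies only a $1/g$ fraction of them. The fine run ensures that no single piece has a large effect, and the next lemma then shows that a proportional part of the discrepancy survives.

**Lemma 7.3 (Thinning).** *Let $A>0$. Suppose that $|z_0+\sum_Pz_P|\ge A$ and that $|z_P|\le A/(2g)$ for every $P$ in a finite index set. Let $S$ be empty with probability $1/2$, and otherwise contain each index independently with probability $1/g$. Then*
$$\Pr\Big[\big|z_0+\textstyle\sum_{P\in S}z_P\big|\ge A/(8g)\Big]\ge1/100.$$

**Theorem 7.4 (Interactive closeness tester).** *Let $k\le D$ and $L=\log(2D/k)$, and suppose that $k\le L^{2d}$. There is an $\varepsilon$-LDP closeness tester on $[D]^d$ that queries each user once and uses*
$$\frac{k\,(kL)^{2d/(2d+1)}}{\varepsilon^2\alpha^2}\operatorname{polylog}(2L/\alpha)$$
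*users.*

For $k>L^{2d}$, the minimum in Theorems 3.1 and 3.3 is the first term, which Theorem 6.1 attains.

## 8 LDP testing of Gaussian mixtures

If $p-q$ changes sign fewer than $k$ times, then $\|p-q\|_{\mathcal A_k}=\|p-q\|_1$. Our testers then give guarantees in total variation.

**Corollary 8.1 (Gaussian mixtures).** *Let $p$ and $q$ be mixtures of at most $m$ univariate Gaussians, and consider distinguishing $p=q$ from $d_{\rm TV}(p,q)\ge\alpha$ under $\varepsilon$-LDP.*

1. *If $q$ is known, then $O(m\log^2(2/\alpha)/(\varepsilon^2\alpha^2))$ users suffice without interaction.*
2. *Suppose both are unknown, with component means in $[-T_0,T_0]$ and standard deviations in $[\sigma_{\min},\sigma_{\max}]$. Let $\kappa=2(T_0+\sigma_{\max})/\sigma_{\min}$. Then $O(m\log^2(\kappa/\alpha)/(\varepsilon^2\alpha^2))$ users suffice without interaction.*

## 9 Lower bounds for LDP testing

**Theorem 9.1 (Lower bounds).** *Let $D\ge48k$, $\alpha\le4^{-d}/6$ and $L=\log(2D/k)$.*

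1. *Every non-interactive $\varepsilon$-LDP closeness tester on $[D]^d$ has $n=\Omega\big(kL^{2d}/(\varepsilon^2\alpha^2)\big)$.*
2. *Every $\varepsilon$-LDP closeness tester on $[D]^d$ has $n=\Omega\big(k\min\{L^{2d},(kL)^{2d/(2d+1)}\}/(\varepsilon^2\alpha^2)\big)$.*
3. *For $d=1$, there is a distribution $q$ for which every $\varepsilon$-LDP identity tester has $n=\Omega\big(k\min\{L,\log(2/\alpha)\}^2/(\varepsilon^2\alpha^2)\big)$.*

In one dimension, the hard difference $p-q$ is a sum of $k$ spikes shaped like $1/(x-\theta_i)$, at hidden locations $\theta_i$. The correlation of a bounded query with a normalized spike is a smoothed Hilbert transform of the query at $\theta_i$, divided by about $L$. By Riesz's theorem, this transform has exponential tails over a uniformly random location. A protocol with $b$ bits of information about $\theta_i$ can therefore make it only of order $1+b$, which matches the trade-off in Section 7.

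## Appendix A. Omitted proofs from Sections 5 and 6

**Proof of Lemma 5.1.** Randomized response keeps a sign with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. Dividing the report by $(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/4$ gives an unbiased estimate of the sign, bounded by $4/\varepsilon$. Part 1 follows from Hoeffding's inequality in each group.

For part 2, let $\psi$ be the public map. Give each user an independent, public, uniformly random function $\xi:\mathcal Y\to\{\pm1\}$, and apply randomized response to $\xi(\psi(x))$. The rescaled report multiplied by $\xi(y)$ has mean $\Pr[\psi(x)=y]$. Apply Hoeffding's inequality and a union bound over $y$, and average the estimates of the two groups. ∎

**Proof of Lemma 5.2.** Let $X=|\Delta(f)|\le2$. Set $t_j=2^{j-1}\gamma$ for all $j\ge0$ with $t_j\le2$. Then
$$\mathbb EX\le\gamma/2+\sum_j2t_j\Pr[X\ge t_j].$$
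Since $\sum_{j\ge0}(2/3)^j/6=1/2$, the condition $\mathbb EX\ge\gamma$ forces $\Pr[X\ge t_j]\ge3^{-j}/6$ for some $j$.

For each $j$, draw $18\cdot3^j$ independent functions. Estimate each $\Delta(f)$ to within $t_j/3$, with failure probability $6^{-j}/360$. Reject if some estimate has absolute value at least its threshold $t_j/2$.

All estimates are accurate with probability at least $0.9$, and in that case we accept when $p=q$. When $\mathbb EX\ge\gamma$, some drawn function has $X\ge t_j$ with probability at least $1-e^{-3}$, and accurate estimates then make us reject. The number of users is
$$O\Big(\sum_j\frac{3^j(j+1)}{4^j\varepsilon^2\gamma^2}\Big)=O\Big(\frac1{\varepsilon^2\gamma^2}\Big).$$
A majority vote over $O(\log(1/\beta))$ copies reduces the error to $\beta$. ∎

**Proof of Theorem 6.1.** A dyadic interval of scale $\ell$ is a set $\{v2^\ell,\dots,(v+1)2^\ell-1\}$. Let $\ell_0=\lceil\log D\rceil$ for the general claim, and $\ell_0=\lceil\log(D/k)\rceil$ for the univariate one.

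Split an interval into its maximal dyadic subintervals of scale at most $\ell_0$. There are at most two at each scale below $\ell_0$. At scale $\ell_0$, the whole of $[D]$ contains at most one dyadic interval in the general case and at most $k$ in the univariate case. Taking products, any $k$ disjoint boxes split into disjoint dyadic boxes, with at most $2^dk$ of each shape $\boldsymbol\ell\in\{0,\dots,\ell_0\}^d$.

Let $\Delta_{\boldsymbol\ell}$ be the vector of values of $\Delta$ on all dyadic boxes of shape $\boldsymbol\ell$. By Cauchy–Schwarz,
$$\|\Delta\|_{\mathcal A_k}\le\sqrt{2^dk}\,\sum_{\boldsymbol\ell}\|\Delta_{\boldsymbol\ell}\|_2.$$
Choose a uniformly random shape, and let $f$ give an independent sign to each box of that shape. Khintchine's inequality gives $\mathbb E[\,|\Delta(f)|\mid\boldsymbol\ell\,]\ge\|\Delta_{\boldsymbol\ell}\|_2/\sqrt3$. Hence
$$\mathbb E|\Delta(f)|\ge\frac{\|\Delta\|_{\mathcal A_k}}{\sqrt{3\cdot2^dk}\,(\ell_0+1)^d},$$
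and Lemma 5.2 completes the proof. ∎

**Proof of Theorem 6.2.** A user holding $x$ draws $U'$ uniformly from $[0,1]$ and computes
$$U=q((-\infty,x))+U'\,q(\{x\}).$$
The user keeps only the index of the bin containing $U$, among $B=\lceil8(k+1)/\alpha\rceil$ equal bins of $[0,1]$. If $p=q$, this index is uniform.

Suppose that $\|\Delta\|_{\mathcal A_k}\ge\alpha$, and take $k$ disjoint intervals with total discrepancy at least $0.9\alpha$. Either those with negative discrepancy, or the complement of those with positive discrepancy, give at most $k+1$ disjoint intervals $I$ with $\sum_I(q(I)-p(I))\ge0.45\alpha$.

Let $u_I$ be the $q$-mass to the left of $I$, and let $J_I=(u_I,u_I+q(I))$. These open intervals are disjoint, and $U\in J_I$ implies $x\in I$. The bins contained in $J_I$ therefore have probability at most $p(I)$. Their total length is at least $q(I)-2/B$. So the law of the index is at $\mathcal A_{k+1}$ distance at least $0.45\alpha-0.25\alpha=\alpha/5$ from uniform.

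Apply Theorem 6.1 on $[B]$, with the server simulating the uniform group, and note that $\log(2B/(k+1))=O(\log(2/\alpha))$. On $[D]$, the server may instead simulate samples from $q$ and apply Theorem 6.1 directly. ∎

## Appendix B. Omitted proofs from Section 7

**Proof of Lemma 7.1.** The number of users follows from Lemma 5.1. With probability at least $1-s/R$, all estimates are accurate. Then heavy labels have mass at least $\tau/2$ and light labels have mass at most $2\tau$. This proves part 1.

For part 2, define
$$\Gamma=\sum_{\ell=1}^{w}\ \sum_{\substack{u\ne v\\|u|=|v|=\ell}}\mu(u)\mu(v)\,\mathbf 1\{H(u)=H(v)\},$$
so that $\mathbb E\Gamma\le w/R$. Fix a heavy label $\lambda$ of depth $\ell$. Let $m=\mu(W_\lambda)$, and let $m_v=\mu(W_\lambda\cap v)$ for $|v|=\ell$. Then
$$\sum_{u\ne v}m_um_v=m^2-\sum_vm_v^2\ge m(m-m_{v_\lambda})\ge\frac\tau2\,\mu(W_\lambda\setminus v_\lambda).$$
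The left sides sum to at most $\Gamma$ over all heavy labels. So the stray mass is at most $2\Gamma/\tau$, and Markov's inequality gives part 2.

For part 3, consider the points $x\in P$ with $a(x)<|P|$. Every label that they submit at depth at least $|P|$ is light, because $a$ never decreases. At depths up to $|P|$, their labels depend only on $P$. By induction on the steps, all these points pass through the same states. Their final value $c=a+1$ is at most $|P|\le w$, so it was set in some step. In that step they all submitted the same light label, and so their mass is at most $2\tau$. ∎

**Proof of Lemma 7.2.** We first describe an *interview* in a successful run with threshold $\tau$. The server publishes a map $\psi_\lambda$ from nodes to $\{0,1\}^B$ for each heavy label, and wants every $\psi_\lambda(v_\lambda)$.

For each of the $s$ steps, apply Lemma 5.1 with accuracy $\tau/10$ to the following map. If the label $\lambda=(\ell,y)$ of $x$ in that step is heavy, send $x$ to $(\lambda,\psi_\lambda(x_{\le\ell}))$. Otherwise send $x$ to a dummy value. For each heavy $\lambda$, the correct answer has mass at least $\tau/2-\zeta\ge3\tau/8$. Every other answer has mass at most $\zeta\le\tau/8$. The largest estimate therefore identifies the correct answer. An interview takes $O(s(B+\log(wR))/(\varepsilon^2\tau^2))$ users and fails with probability at most $s/R$.

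One interview in each run gives all lengths and hashes. To compare two values $u$ and $v$, binary search for the largest $\ell\le\min\{|u|,|v|\}$ with $u_{\le\ell}=v_{\le\ell}$, testing each equality with a fresh hash function. Then ask for bit $\ell+1$ of each value, where it exists. This takes $O(\log(2w))$ questions, and each equality test errs with probability at most $1/R$.

Batcher's network [Bat68] sorts $M$ items in $O(\log^2M)$ layers of disjoint comparisons. Run the comparisons of each layer in parallel, so that an interview in run $i$ has $B=O(b_i\log(wR))$. Two more layers compare all adjacent items in the sorted list. The common-prefix length of any two items is the minimum of these lengths over the adjacent pairs between them. Summing the costs and failure probabilities proves the lemma. ∎

**Proof of Lemma 7.3.** If $|z_0|\ge A/(8g)$, the event $S=\emptyset$ suffices. Otherwise $|\sum_Pz_P|\ge A/2$. Condition on the independent sampling, and let $Y=\sum_{P\in S}z_P$ have mean $m$ and variance $\sigma^2$. Then $|m|\ge A/(2g)\ge\max_P|z_P|$.

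Independence gives $\mathbb E(Y-m)^4\le3\sigma^4+m^2\sigma^2$, and so
$$\mathbb EY^4\le8(m^4+3\sigma^4+m^2\sigma^2)\le24(\mathbb EY^2)^2.$$
By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/4$ with probability at least $(9/16)/24=3/128$. On this event $|Y|\ge A/(4g)$, and hence $|z_0+Y|\ge A/(8g)$. Removing the conditioning leaves probability at least $3/256>1/100$. ∎

**Proof of Theorem 7.4.** Run $T=6\cdot100^d$ independent trials, each with error probability $1/(10T)$ in step 5. Reject if any trial rejects. If $p=q$, their images under any public map are equal, so we reject with probability at most $0.1$.

Now suppose that $\|\Delta\|_{\mathcal A_k}\ge\alpha$. Consider one trial, and condition on successful outcomes of its $2d$ runs of $\mathsf{Locate}$. We use repeatedly that a set of mass $t$ under $(p+q)/2$ has $|\Delta|$-measure at most $2t$.

*Step 1: the pieces preserve the discrepancy.* Fix a coordinate. The coarse run has a heavy label, since otherwise Lemma 7.1(3) for the two children of the root would give $1\le4\tau_1$. So $V$ contains the root and is closed under prefixes. The pieces therefore partition the axis into intervals: the piece containing $x$ is its shortest prefix outside $V$.

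A piece $P$ with $|P|<w$ is not a prefix of any coarse owner. Every $x\in P$ that is not stray thus has $a(x)<|P|$ in the coarse run. Hence $\mu(P)\le2\tau_1+\zeta\le3\tau_1$.

Among $k$ boxes attaining $\|\Delta\|_{\mathcal A_k}$, those of one sign carry discrepancy at least $\alpha/2$. Shrink each side of each such box to the union of the pieces it contains. On each side, the removed points lie in at most two pieces, neither of which is a single point. The total discrepancy changes by at most $k\cdot d\cdot2\cdot2\cdot3\tau_1=\alpha/4$.

We obtain a union $E$ of at most $k$ disjoint boxes with $|\Delta(E)|\ge\alpha/4$. Membership in $E$ depends only on the pieces containing the coordinates.

*Step 2: thinning.* From here on, $a(x)$ refers to the fine run. For a set $S$ of pieces in one coordinate, define
$$\rho_S(x)=\begin{cases}\min P&\text{if }x\in P\in S,\\ \min x_{\le a(x)}&\text{if the piece containing $x$ is not in }S.\end{cases}$$
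Let
$$Z(S_1,\dots,S_d)=\Delta\{x:(\rho_{S_1}(x_1),\dots,\rho_{S_d}(x_d))\in E\}.$$
If $\mathcal P_i$ is the set of all pieces in coordinate $i$, then $Z(\mathcal P_1,\dots,\mathcal P_d)=\Delta(E)$.

Fix every argument except $S_i$. The value $\rho_{S_i}(x_i)$ depends on $S_i$ only through whether it contains the piece of $x_i$. So $Z=z_0+\sum_{P\in S_i}z_P$ for some coefficients.

If $x_i\in P$ and $a(x_i)\ge|P|$, both possible values of $\rho_{S_i}(x_i)$ lie in $P$, and $x$ contributes nothing to $z_P$. The other points with $x_i\in P$ have mass at most $2\tau_2$ by Lemma 7.1(3). Thus $|z_P|\le4\tau_2$.

Let $A_i=(\alpha/4)(8g)^{-i}$. Then $A_d=\tau_2$, and $4\tau_2\le4A_i=A_{i-1}/(2g)$ for $1\le i\le d$. Replace $\mathcal P_i$ by the marked set $S_i$ for $i=1,\dots,d$ in turn, applying Lemma 7.3 with $A=A_{i-1}$. With probability at least $100^{-d}$, we get
$$|Z(S_1,\dots,S_d)|\ge\tau_2.\tag{B.1}$$

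*Step 3: the users' maps.* Suppose that the following also hold in every coordinate:

- (a) no coarse owner has more than $b$ marked candidates;
- (b) the procedure of Lemma 7.2 succeeds;
- (c) the points that match the length and hash of a published piece not containing them have mass at most $\zeta$.

Then the published pieces are exactly $S_i$. Let $v_{i,r}$ be the value of rank $r$ in coordinate $i$, and let $\pi_i$ be the map defined there in step 4. Apart from stray and falsely matched points, which have mass at most $2\zeta$, we have $\min v_{i,\pi_i(x_i)}=\rho_{S_i}(x_i)$.

The map $r\mapsto\min v_{i,r}$ is nondecreasing. Hence
$$E'=\{(r_1,\dots,r_d):(\min v_{1,r_1},\dots,\min v_{d,r_d})\in E\}$$
is a union of at most $k$ disjoint boxes. By (B.1), the images of $p$ and $q$ differ on $E'$ by at least $\tau_2-4d\zeta\ge\tau_2/2$. This is the distance that step 5 of the algorithm detects.

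*Step 4: failure probabilities.* Each coordinate has $M=O(sb/\tau_1+s/\tau_2)$ items. An owner has at most $2w/g\le b/6$ marked candidates in expectation. By a Chernoff bound, it has more than $b$ with probability at most $2^{-b}\le1/R$. The values of the items do not depend on $H'$, so the mass falsely matching any of them has expectation at most $M/R$. Thus (c) fails with probability at most $M/(R\zeta)$.

Adding the bounds of Lemmas 7.1 and 7.2, the probability that a run of $\mathsf{Locate}$ or one of (a)–(c) fails is at most $(w/\zeta)^{O(1)}\operatorname{polylog}(R)/R$. This is less than $100^{-d}/4$ when $C$ is large. So each trial produces images at distance at least $\tau_2/2$ with probability at least $100^{-d}/2$. The tester rejects with probability at least $1-e^{-3}-0.1>2/3$.

*Step 5: number of users.* Since $k\le L^{2d}$, we have $w=O(L+\log k)=O(L)$ and $\log(wMR)=O(\log(2L/\alpha))$. Up to polylogarithmic factors, Lemmas 7.1 and 7.2 and Theorem 6.1 together use
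$$\frac1{\varepsilon^2}\left(\frac{1+w/g}{\tau_1^2}+\frac k{\tau_2^2}\right)=O\!\left(\frac{k^2+k^2w/g+kg^{2d}}{\varepsilon^2\alpha^2}\right)$$
users. By the choice of $g$, the last two terms in the numerator are $O(k(kL)^{2d/(2d+1)})$. So is the first, because $k\le L^{2d}$. ∎

## Appendix C. Omitted proof from Section 8

**Proof of Corollary 8.1.** A nonzero linear combination of $j$ Gaussian densities with distinct variances has at most $2(j-1)$ zeros [KMV10]. Sign changes persist under small perturbations of the variances. Hence $p-q$ has at most $4m-2$ sign changes, and $\|p-q\|_{\mathcal A_{4m}}=\|p-q\|_1$. Theorem 6.2 gives part 1.

For part 2, we use the discretization lemma of [AAS26]. For $\eta\in(0,1)$, let $T=T_0+\sigma_{\max}(1+\ln(4/\eta))$. Split $[-T,T)$ into $\lceil8T/(\eta\sigma_{\min})\rceil$ equal bins, and add the two tails as bins. The lemma states that every mixture in the class is within $\eta$ in $L_1$ of its histogram, where the mass of each tail is spread over one adjacent interval of the same width as the other bins.

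Take $\eta=\alpha/2$. If $\|p-q\|_1\ge2\alpha$, the two vectors of bin probabilities are at $\ell_1$ distance at least $\alpha$. Integrating over consecutive bins cannot increase the number of sign changes, so their $\mathcal A_{4m}$ distance is also at least $\alpha$. The logarithm of the number of bins is $O(\log(\kappa/\alpha))$, and Theorem 6.1 applies. ∎

## Appendix D. Proof of the lower bounds from Section 9

### D.1 Two lemmas

Consider an $\varepsilon$-LDP protocol with at most $2n$ users. A transcript $y$ occurs exactly when the public coins agree with $y$ and each user gives the answers recorded in $y$ to the queries recorded in $y$. Given the data, these events are independent. By privacy, a transcript that is possible for one dataset is possible for all, and each user's factor varies by at most $e^\varepsilon\le1+2\varepsilon$. Dividing each factor by its minimum gives
$$\Pr[y\mid x]=c(y)\prod_j\big(1+2\varepsilon\,\phi_{j,y}(x_j)\big),\qquad 0\le\phi_{j,y}\le1.\tag{D.1}$$
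In a non-interactive protocol, $\phi_{j,y}$ depends only on the public coins and the message of user $j$.

**Lemma D.1 (Comparing transcript laws).** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript $Y$ when the data are independent with laws $(q_j)$ and $(p_j)$, respectively. Suppose that $d_{\rm TV}(p_j,q_j)\le\delta\le1/4$ for all $j$. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le4\varepsilon^2\sum_j\mathbb E_{\mathbb P}\big[(p_j-q_j)(\phi_{j,Y})^2\big],\qquad \mathbb E_{\mathbb P}\big[(\mathbb P'/\mathbb P)^2\big]\le e^{8n\varepsilon^2\delta^2}.$$

*Proof.* By (D.1), $\mathbb P'/\mathbb P=\prod_j(1+u_j)$, where
$$u_j(y)=\frac{2\varepsilon\,(p_j-q_j)(\phi_{j,y})}{1+2\varepsilon\,q_j(\phi_{j,y})},\qquad|u_j|\le2\varepsilon\delta\le\frac12.$$
For any set $J$ of users, $\prod_{j\in J}(1+u_j)$ is the likelihood ratio for changing only their laws, so it has mean one under $\mathbb P$. By inclusion–exclusion, $\mathbb E_{\mathbb P}\prod_{j\in J}u_j=0$ for every nonempty $J$.

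The first claim now follows from $-\ln(1+u)\le-u+u^2$, which holds for $u\ge-1/2$. For the second, bound $(1+u_j)^2$ by $1+4\varepsilon^2\delta^2+2u_j$ and expand the product. Its mean is at most $(1+4\varepsilon^2\delta^2)^{2n}$. ∎

Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. For $K\ge3$ and $r=1-1/K$, the conjugate Poisson kernel is
$$Q(u)=2\sum_{j\ge1}r^j\sin(2\pi ju)=\frac{2r\sin2\pi u}{1-2r\cos2\pi u+r^2}.$$
It is odd, positive on $(0,1/2)$, and bounded in absolute value by $2K$. Direct integration gives
$$\Lambda:=\int_{\mathbb T}|Q|=\frac2\pi\ln(2K-1)\ge1.$$

**Lemma D.2 (Moments of the conjugate function).** *If $\phi:\mathbb T^d\to[-1,1]$ and $m\ge2$, then $\|Q^{\otimes d}*\phi\|_m\le m^d$.*

*Proof.* We use M. Riesz's theorem with the constant of [Pic72]: for real $f\in L^m(\mathbb T)$ and $m\ge2$, the conjugate function satisfies $\|\tilde f\|_m\le\cot(\pi/(2m))\|f\|_m\le m\|f\|_m$. The function $Q*f$ is the convolution of $\tilde f$ with the Poisson kernel, which is a probability density. So $\|Q*f\|_m\le m\|f\|_m$. Apply this in each coordinate, using Fubini's theorem. ∎

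### D.2 Proof of Theorem 9.1

*The hard distributions.* Let $N=\lfloor D/k\rfloor\ge48$ and $\eta=4^d\alpha\le1/6$. We define densities with respect to the uniform probability measure on $[k]\times\mathbb T^d$. They are transferred to $[D]^d$ by the map
$$(i,u)\mapsto\big(iN+\lfloor Nu_1\rfloor,\lfloor Nu_2\rfloor,\dots,\lfloor Nu_d\rfloor\big),$$
through which we also regard each $\phi_{j,y}$ as a function on $[k]\times\mathbb T^d$.

Let $h=Q^{\otimes d}/\Lambda^d$, so that $\int h=0$ and $\int|h|=1$. For $\theta\in(\mathbb T^d)^k$ and $\sigma\in\{\pm1\}^k$, set
$$p_{\theta,\sigma}(i,u)=q_\theta(i,u)+\eta\,\sigma_i\,h(\theta_i-u),$$
with $q_\theta$ and $K$ chosen as follows.

- For closeness, $q_\theta(i,u)=1-\eta+\eta|h(\theta_i-u)|$ and $K=N/16$. Then $\Lambda=\Theta(L)$.
- For identity, where $d=1$, $q_\theta\equiv1$ and $K=\min\{N/16,1/(2\eta)\}$. Then $\Lambda=\Theta(\min\{L,\log(2/\alpha)\})$.

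In both cases $p_{\theta,\sigma}$ and $q_\theta$ are probability densities at total variation distance $\eta/2$.

For each $t\in\mathbb T$, the function $Q(t-\cdot)/\Lambda$ has constant sign on each of two half-circles. At least one of them is an interval of $[0,1)$, and the integral over it has absolute value $1/2$. Shrinking this interval to the grid of width $1/N$ loses at most $4K/N\le1/4$. Taking products, each of the $k$ blocks contains a grid box with discrepancy at least $4^{-d}\eta/k$. The discretized distributions are therefore at $\mathcal A_k$ distance at least $\alpha$.

*Reduction to a second moment.* Let $\mathbb P_\theta$ be the transcript law when all users sample from $q_\theta$. Let $\mathbb P_{\theta,\sigma}$ be the law when the first group samples from $p_{\theta,\sigma}$ instead. A correct tester makes these laws differ by at least $1/3$ in total variation. By Pinsker's inequality, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta,\sigma})\ge2/9$ for all $\theta$ and $\sigma$.

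Draw $\theta$ and $\sigma$ uniformly and independently, draw $Y\sim\mathbb P_\theta$, and define
$$X_{ij}=\big(Q^{\otimes d}*\phi_{j,Y}(i,\cdot)\big)(\theta_i).$$
Then
$$(p_{\theta,\sigma}-q_\theta)(\phi_{j,Y})=\frac{\eta}{k\Lambda^d}\sum_i\sigma_iX_{ij}.$$
The signs are independent of $(\theta,Y)$, so the cross terms vanish when we square and average. Writing $t=n\varepsilon^2\eta^2$, the first inequality of Lemma D.1 gives
$$t\cdot\max_{i,j}\mathbb EX_{ij}^2\ \ge\ k\Lambda^{2d}/18.\tag{D.2}$$

*Part 3.* Here $q_\theta$ does not depend on $\theta$, so $Y$ is independent of $\theta$. Lemma D.2 gives $\mathbb EX_{ij}^2\le4$, and (D.2) gives $t=\Omega(k\Lambda^2)$.

*Part 1.* Here $\phi_{j,Y}$ depends only on the public coins and the message of user $j$. By privacy, the law of this pair under $\mathbb P_\theta$ is at most $e^\varepsilon$ times its law when that user holds a fixed point. The latter law does not depend on $\theta$. Lemma D.2 gives $\mathbb EX_{ij}^2\le e\cdot4^d$, and so $t=\Omega(k\Lambda^{2d})$.

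*Part 2.* Fix $i$. Let $q_\theta^\circ$ be $q_\theta$ with its density on block $i$ replaced by $1$, and let $\mathbb P_\theta^\circ$ be the transcript law when all users sample from $q_\theta^\circ$. Write $\mathbb E^\circ$ for expectation with $\theta$ uniform and $Y\sim\mathbb P_\theta^\circ$.

Since $d_{\rm TV}(q_\theta,q^\circ_\theta)\le\eta/k$, the second inequality of Lemma D.1 gives
$$\mathbb E^\circ\big[(\mathbb P_\theta/\mathbb P^\circ_\theta)^2\big]\le e^{I},\qquad I:=8t/k^2.$$
Under $\mathbb E^\circ$, the transcript is independent of $\theta_i$. With $m=2+I$, Lemma D.2 therefore gives $\mathbb E^\circ|X_{ij}|^{2m}\le(2m)^{2md}$. By Cauchy–Schwarz,
$$\mathbb E|X_{ij}|^m=\mathbb E^\circ\Big[\frac{\mathbb P_\theta}{\mathbb P^\circ_\theta}\,|X_{ij}|^m\Big]\le e^{I/2}(2m)^{md}.$$
Jensen's inequality then yields
$$\mathbb EX_{ij}^2\le e^{I/m}(2m)^{2d}\le e\,(4+16t/k^2)^{2d}.$$

Substitute this in (D.2). If $t\le k^2$, we get $t=\Omega(k\Lambda^{2d})$. If $t>k^2$, we get $t^{2d+1}=\Omega(k^{4d+1}\Lambda^{2d})$, that is, $t=\Omega\big(k(k\Lambda)^{2d/(2d+1)}\big)$.

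Since $t=16^d\,n\varepsilon^2\alpha^2$, all three claims follow. ∎
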